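\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{PPM demodulation: Large-alphabet limits of ideal pulse nulling receivers, with and without interference between slots}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how much of the gap between direct detection and the Helstrom bound a structured receiver can close for equiprobable, noiseless $M$-ary pulse-position modulation (PPM). Components and feedback are ideal, the pulse energy is fixed at $N$ photons, and $M\to\infty$, so that the gap is of order $M^{-1/2}$. For receivers that process slots separately, the best fraction is exactly $1/\sqrt2$, even with arbitrary quantum operations on each slot and any number of adaptive passes. We then give a receiver, built from beamsplitters, delay lines, coherent feedback and photon counters, that interferes the slots and exceeds $1/\sqrt2$ for every $N>0$. At $N=1$ it closes $95.2\%$ of the gap. Finally, if stored light is processed only by passive optics and displacements, then arbitrary destructive measurements on $o(M)$ modes at a time close at most the fraction $\frac12(\sqrt{1+e^{-N}}+\sqrt{1-e^{-N}})<1$. At $N=1$ this is below $98.3\%$.
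\end{abstract}

\section{Photodetection with feedback}

An ideal photodetector illuminated by a coherent field clicks at a Poisson rate equal to the squared field amplitude. A receiver can steer this rate by adding a local field that depends on earlier clicks. For two signals, nulling one of them is nearly optimal~\cite{Ken}, and Dolinar's feedback rule~\cite{Dol73} attains the quantum limit of Helstrom~\cite{Hel}. For PPM, Dolinar introduced conditional pulse nulling (CPN)~\cite{Dol83}, later demonstrated in~\cite{Chen}. Guha, Habif and Takeoka~\cite{GHT} improved it with an optimized displacement (Type~1) and a phase-sensitive amplifier, or PSA (Type~2). They also defined a general CPN receiver, and suggested that under optimal control it might reach the Helstrom bound for every coherent-state alphabet.

Better PPM receivers have since been found by dynamic programming over per-slot measurements~\cite{DL}, by greedy control~\cite{Luk}, and by Bayesian updating on fine slices of each slot~\cite{Bia}. All of them treat the slots separately. Sequential waveform nulling attains the optimal high-energy exponent for any alphabet~\cite{NGT}, and a receiver containing a quantum computer can approach the Helstrom bound itself~\cite{dS}. In the other direction, Nakahira, Kato and Usuda~\cite{NKU} showed by a numerical dual bound that feedback falls short for ternary phase-shift keying, and named PPM as a case for further study. A sharp low-energy limit on mutual information for the ternary alphabet appears in~\cite{Three}. Whether adaptive local measurements can optimally locate one anomalous pure state, which is the same problem as slot-wise PPM demodulation, was asked in~\cite{Sko}.

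We work in the regime $Me^{-N}\gg1$, where the baseline CPN receiver gains little over direct detection. We find the exact large-$M$ limit of all receivers that treat the slots separately. We then pass that limit with linear optics, and bound how much further receivers of this second kind can go. Section~II sets up the problem, Section~III gives the two receivers, and Section~IV proves the two converses. Throughout, symbols are equiprobable, there is no loss, background or dark current, and feedback is instantaneous.

\section{Pulse position modulation: The gap between direct detection and the Helstrom bound}

Under hypothesis $H_k$, $1\le k\le M$, slot $k$ holds the coherent state $|\sqrt N\rangle$ and the other slots hold vacuum. Write
\[
s=e^{-N/2},\quad c=\sqrt{1-s^2},\quad \omega=c/s=\sqrt{e^N-1}.
\]
Direct detection (DD) errs with probability $P_{\rm DD}=(1-1/M)s^2$. The quantum minimum is~\cite{Hel}
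\[
P_{\min}=\frac{M-1}{M^2}\Big[\sqrt{1+(M-1)s^2}-c\Big]^2 .
\]
Both tend to $e^{-N}$, and their difference is asymptotic to $2sc/\sqrt M$. We therefore rate a receiver of error probability $P_e$ by
\begin{equation}
\gamma=\frac{\sqrt M}{2sc}\,(P_{\rm DD}-P_e).
\label{gamma}
\end{equation}
The Helstrom measurement has
\[
\gamma=(1-1/M)\big(\sqrt{1+\omega^2/M}-\omega/\sqrt M\big)\to1,
\]
so for large $M$, $\gamma$ is the fraction of the gap that is closed.

The Type~1 and Type~2 receivers close a vanishing fraction. In the notation of~\cite{GHT}, their error formula gives
\[
M(s^2-P_e)\le 1+\max(s^2-q_1,0)/q_0,
\]
where $1-q_1=G^{-1/2}e^{-\xi n_0}$ and $q_0=G^{-1/2}e^{-\xi(\sqrt N+\sqrt{n_0})^2}$, with $G\ge1$ and $\xi=\xi(G)\in[1,2]$. Hence $q_0\ge e^{-4N}(1-q_1)^2$, which exceeds $c^4e^{-4N}$ whenever $q_1<s^2$. Thus $\gamma\le O(M^{-1/2})$ at fixed $N$, however $G$ and $n_0$ are chosen.

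We consider two classes of receivers. Both operate in rounds, and every choice may depend on all earlier outcomes.

\smallskip\noindent{\bf Slot-local receivers} --- Each slot is kept in its own perfect quantum memory. In each round the receiver picks one slot and applies any quantum instrument to it. The instrument may be weak or nondestructive, and the slot may be revisited. This is the class of local operations and classical communication (LOCC) among the $M$ slots.

\smallskip\noindent{\bf Passive-storage receivers with $b$-mode detectors} --- All the light is kept in lossless delay lines. In each round the receiver may append coherent ancillas and apply any passive interferometer and displacements to the stored modes. It then detaches at most $b$ modes and destroys them in an arbitrary joint quantum measurement, which may involve squeezing or non-Gaussian processing.

\smallskip
The number of rounds is finite but arbitrary. Our bounds do not depend on it, so we include limits of such receivers, in particular continuous feedback as the limit of fine slicing. The general CPN receiver of~\cite{GHT} and the receivers of~\cite{DL,Luk,Bia} belong to both classes, with $b=1$. An array of separate detectors also counts as $b=1$, since they can be read in turn.

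\section{Two conditional pulse nulling receivers}

We measure time in signal photons, so that the pulse has unit amplitude. The number $K$ of signal photons not yet used runs down from $N$ to $0$.

\subsection{A slot-by-slot receiver}

Baseline CPN commits to a guess after about $e^N$ slots and uses direct detection thereafter. The following receiver applies only a weak displacement, and so stays uncommitted over a constant fraction of the symbol. It needs one detector, no storage and no PSA.

Label the slots $i=M,M-1,\dots,1$ in order of arrival. While uncommitted, the receiver adds to slot $i$ the in-phase field
\[
\beta_i(K)=\frac{e^K}{\omega\sqrt{2i}} .
\]
At the first click it switches to exact nulling for the rest of that slot. If there is no second click, it commits to slot $i$. In every other case it moves on uncommitted. Once committed, it direct-detects all later slots and declares the one that clicks, or the committed slot if none does. If it never commits, it guesses.

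\begin{theorem}\label{t1}
For all $M\ge2$ and $N>0$, this receiver has
\[
\gamma\ge \frac1{\sqrt2}-\frac{1}{sc\sqrt M}.
\]
\end{theorem}

\begin{IEEEproof}
An empty slot $j$ causes a commitment with probability at most $\int_0^N\beta_j^2e^{-K}dK=1/(2j)$. If the pulse is in slot $i$, the receiver therefore reaches it uncommitted with probability at least
\[
\prod_{j=i+1}^M\Big(1-\frac1{2j}\Big)\ge\prod_{j=i+1}^M\sqrt{1-\frac1j}=\sqrt{\frac iM}.
\]
It can then err only if slot $i$ gives no click. This has probability $\exp(-\int_0^N(1+\beta_i)^2dK)\le s^2e^{-x}$, where $x=\omega\sqrt{2/i}$. After an earlier commitment it errs with probability $s^2$. The conditional error probability is thus at most
\[
s^2-\sqrt{\frac iM}\,s^2\Big(x-\frac{x^2}2\Big)=s^2-sc\sqrt{\frac2M}+\frac{c^2}{\sqrt{iM}} .
\]
Averaging over $i$ gives $P_e\le s^2-sc\sqrt{2/M}+2c^2/M$. Now apply~\eqref{gamma}, using $s^2+2c^2\le2$.
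\end{IEEEproof}

\subsection{The interferometric CPN receiver}

The receiver above gains nothing further once it commits. Interference between slots allows a receiver to hold a guess and keep gaining. Align the $M$ slots with delay lines and draw light from all of them at the same rate. Under $H_k$, the field at the $M$ ports is then the unit vector $\mathbf e_k$. The receiver has three modes of operation and a threshold $K_0$.

\smallskip\noindent{\bf Tracking} --- With current guess $i$, displace the field by $-\mathbf e_i$. Then apply a passive network that maps
\begin{equation}
\mathbf e_k-\mathbf e_i\ \mapsto\ \mathbf e_k+\delta\sum_{j\ne i}\mathbf e_j
\quad(k\ne i),\qquad \delta=\frac1{\sqrt M+1}.
\label{net}
\end{equation}
Such a unitary exists: since $2\delta+(M-1)\delta^2=1$, the two families of vectors have the same Gram matrix. Detect all ports. After each click, adopt the port that clicked as the new guess, and reset the displacement and the network. At $K=0$, declare the current guess.

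A correct guess produces no clicks and is never abandoned. Under any wrong guess, the correct port clicks at rate
\[
a=(1+\delta)^2 .
\]
Tracking started from a wrong guess with $K$ photons left therefore fails with probability exactly $e^{-aK}$.

\smallskip\noindent{\bf Searching} --- This is the initial mode. Add a field $\beta(K)$ to every port and detect. On a click at port $j$, start tracking with guess $j$ if $K\le K_0$, and verify $j$ otherwise. If the search reaches $K=0$, guess uniformly.

\smallskip\noindent{\bf Verifying} --- Hold the other slots, null all that remains of slot $j$, and detect it. A click proves that slot $j$ was empty, so replace it by vacuum and resume the search at the same $K$. If there is no click, direct-detect what remains of the other slots. Declare the one that clicks, or $j$ if none does.

\smallskip
Nulling the current guess until a click occurs goes back to~\cite{Ken,Bon,NGT}, and sorting codewords into ports with a passive network was used in~\cite{Green}. The map~\eqref{net} is the square-root construction~\cite{HW} applied to the nulled classical fields. Its role is to let a single click both reject the old guess and nominate the next one.

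\subsubsection*{Error analysis}
Let $f(K)$ be the error probability when searching with $K$ photons left. By symmetry it does not depend on the hypothesis, and $f(0)=1-1/M$. The correct port clicks at rate $(1+\beta)^2$, and such a click always leads to a correct decision. The wrong ports click at total rate $(M-1)\beta^2$. A wrong slot survives verification with probability $e^{-K}$, and the pulse is then missed with probability $e^{-K}$. Hence
\begin{multline}
f'=-(1+\beta)^2f\\
+(M-1)\beta^2\times
\begin{cases}e^{-aK}-f,&K\le K_0,\\ e^{-K}(e^{-K}-f),&K>K_0.\end{cases}
\label{ode}
\end{multline}

The simplest version never verifies ($K_0=N$) and uses the constant $\beta=a-1$. Solving~\eqref{ode} gives, for every $M\ge2$ and $N>0$,
\begin{equation}
P_e=y\,e^{-aN}+\Big(1-\frac1M-y\Big)e^{-(1+2\beta+M\beta^2)N},
\label{closed}
\end{equation}
where $y=(M-1)\beta/(1+M\beta)$. In each row of Table~\ref{tab1}, this version closes more than $91\%$ of $P_{\rm DD}-P_{\min}$.

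\begin{table}[t]
\caption{Symbol error probabilities at $N=1$}
\label{tab1}
\centering
\begin{tabular}{r|cccc}
$M$ & DD & Baseline CPN & Eq.~\eqref{closed} & Helstrom\\ \hline
4 & 0.2759 & 0.1578 & 0.0972 & 0.0805\\
16 & 0.3449 & 0.3054 & 0.1953 & 0.1811\\
64 & 0.3621 & 0.3523 & 0.2689 & 0.2613\\
256 & 0.3664 & 0.3640 & 0.3147 & 0.3111
\end{tabular}
\end{table}

For the full version take $K_0=7/3$. Let $D(K)\in[0,1/4)$ solve $1-4D=e^{-4(K+D)}$, so that $D(0)=0$ and $D'=1/(4D)-1$ for $K>0$. Define $F\ge0$ by
\[
\begin{aligned}
F(K)&=K+D(K), &&K\le K_0,\\
F(K)^2&=F(K_0)^2+\tfrac12(e^K-e^{K_0}), &&K>K_0,
\end{aligned}
\]
and put $g_-(N)=F(N)/\sqrt{e^N-1}$.

\begin{theorem}\label{t2}
For each fixed $N>0$, the search fields can be chosen so that the interferometric CPN receiver has
\[
\liminf_{M\to\infty}\gamma\ \ge\ g_-(N)\ >\ 1/\sqrt2 .
\]
\end{theorem}

\begin{IEEEproof}
Set $\beta=B(K)/\sqrt M$, with $B$ bounded, piecewise continuous and independent of $M$. Write $f=e^{-K}(1-2\Phi_M/\sqrt M)$. Then $\Phi_M(0)=1/(2\sqrt M)$ and
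\[
\gamma=(\Phi_M(N)-\Phi_M(0))/\omega .
\]
Equation~\eqref{ode} becomes
\[
\Phi_M'=\Big(B+\frac{B^2}{2\sqrt M}\Big)\Big(1-\frac{2\Phi_M}{\sqrt M}\Big)-\Big(1-\frac1M\Big)B^2J_M,
\]
where $J_M=\Phi_M-\frac12\sqrt M(1-e^{-(a-1)K})$ for $K\le K_0$, and $J_M=e^{-K}\Phi_M$ for $K>K_0$. This equation is linear, and its coefficients converge uniformly on $[0,N]$ because $(a-1)\sqrt M\to2$. So $\Phi_M\to\Phi$, where $\Phi(0)=0$ and
\begin{equation}
\Phi'=B-B^2J(K,\Phi).
\label{lim}
\end{equation}
Here $J=\Phi-K$ for $K\le K_0$, and $J=e^{-K}\Phi$ for $K>K_0$.

The function $F$ solves $F'=1/(4J(K,F))$. Let $F_d$ solve the same equation from $F_d(0)=d\in(0,1/4)$. On $[0,K_0]$, $F_d(K)-K$ is a translate of the increasing function $D$ and lies in $[d,1/4)$. Beyond $K_0$, $F_d^2-F^2$ is constant. Hence $F_d\ge F$, and $B=1/(2J(K,F_d))$ is bounded on $[0,N]$.

With this $B$, $F_d$ also solves~\eqref{lim}. Since $J$ increases with $\Phi$, the difference $F_d-\Phi$ stays in $[0,d]$. Thus $\Phi(N)\ge F(N)-d$. Letting $d\to0$ slowly with $M$ proves the first inequality.

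For the second, let $\Delta(K)=F^2-(e^K-1)/2$. On $(0,K_0]$ we have $2\Delta'=K/D-(e^K-1)$. This is positive, because $D<1/4$, while $K/(e^K-1)$ is decreasing and exceeds $1/4$ at $K=7/3$. As $\Delta(0)=0$ and $\Delta$ is constant beyond $K_0$, we get $\Delta(N)>0$.
\end{IEEEproof}

\section{Limits on the two receiver classes}

\subsection{Running the receiver on vacuum}

Both converses examine what the receiver does when no pulse is sent. Let $\psi_0$ be the vacuum of all slots. Write $|\sqrt N\rangle=s|0\rangle+c|\phi\rangle$, and let $\phi_k$ have $|\phi\rangle$ in slot $k$ and vacuum elsewhere. Then $\psi_0,\phi_1,\dots,\phi_M$ are orthonormal, and the PPM states are $\psi_k=s\psi_0+c\phi_k$. For a receiver with decision operators $\Pi_k$, put
\[
A=\sum_k\langle\psi_0|\Pi_k|\phi_k\rangle,\qquad
L=\sum_k\big(1-\langle\phi_k|\Pi_k|\phi_k\rangle\big).
\]
Expanding gives $M(1-P_e)=s^2+2sc\,{\rm Re}A+c^2(M-L)$, so
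\begin{equation}
\gamma=\frac{{\rm Re}A-\omega L/2}{\sqrt M}\le\frac{|A|}{\sqrt M}\le1 .
\label{AL}
\end{equation}
The last step is the Cauchy--Schwarz inequality. To bound $\gamma$ from above we may assume $\gamma\ge0$. Then~\eqref{AL} forces
\begin{equation}
L+1\le\varepsilon M,\qquad \varepsilon:=\frac{2}{\omega\sqrt M}+\frac1M .
\label{eps}
\end{equation}

Let the receiver use $n$ rounds, and let $\Lambda_r$ be the measurement operator (POVM element) of a record $r$ of the first $t$ outcomes. Random choices count as outcomes, so the decision $\hat k$ is a function of the full record. For continuous outcomes, read $\Lambda_r$ as a density.

From now on, probabilities refer to the vacuum law $Q(r)=\langle\psi_0|\Lambda_r|\psi_0\rangle$, and $\E_t$ is expectation given $t$ rounds. Define
\[
z_j(t)=\frac{\langle\psi_0|\Lambda_r|\phi_j\rangle}{Q(r)},\qquad
w_j(t)=\frac{\langle\phi_j|\Lambda_r|\phi_j\rangle}{Q(r)} .
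\]
Each $\Lambda_r$ is the sum of the operators of its one-round extensions, and $Q(r)=0$ implies $\Lambda_r\psi_0=0$. So $z_j$ is a martingale starting at $0$, and $w_j$ is a nonnegative supermartingale starting at $1$. Moreover,
\begin{equation}
|z_j|^2\le w_j,\quad A=\E\,z_{\hat k}(n),\quad \E\sum_{j\ne\hat k}w_j(n)\le L .
\label{basic}
\end{equation}

We will stop these processes when a likelihood ratio $w_j$ first becomes large. Stopping a local protocol at a likelihood threshold is an idea of Bennett \emph{et al.}~\cite{Ben}. The constants below come from the potential functions that we combine with it.

\subsection{Slot-local receivers}

\begin{theorem}\label{t3}
For all $M\ge2$ and $N>0$, every slot-local receiver has
\[
\gamma\le 1/\sqrt2+4\varepsilon^{1/5},
\]
with $\varepsilon$ as in~\eqref{eps}. With Theorem~\ref{t1}, the least error probability in this class, at fixed $N$ and as $M\to\infty$, is therefore
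\[
e^{-N}-(\sqrt2+o(1))\sqrt{e^{-N}(1-e^{-N})/M}.
\]
\end{theorem}

\begin{IEEEproof}
Here $\Lambda_r$ is a tensor product over slots. The pair $(z_j,w_j)$ depends only on the $j$th factor, so each round changes only the pair of the chosen slot. This is our only use of locality.

Let $\eta=\varepsilon^{1/5}$. We may assume $\eta\le1/10$, since $\gamma\le1$. Put
\[
h=\eta M,\qquad \kappa=\eta^2M>1,\qquad \mu=\eta^3M .
\]
Call slot $j$ \emph{marked} from the first time $T_j$ at which $w_j\ge\kappa$. Optional stopping gives
\begin{equation}
\E\big[w_j(T_j)\one_{T_j\le n}\big]\le1,\qquad Q(T_j\le n)\le1/\kappa .
\label{stop}
\end{equation}

\emph{Step 1: reduction to the marking times.} Decompose
\[
z_{\hat k}(n)=\sum_jz_j(n)\one_{T_j\le n}-\sum_{j\ne\hat k}z_j(n)\one_{T_j\le n}+z_{\hat k}(n)\one_{T_{\hat k}>n}.
\]
Apply optional stopping to the first sum. Apply Cauchy--Schwarz, \eqref{basic} and~\eqref{stop} to the second. The last term has modulus at most $\sqrt\kappa$. This yields
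\begin{equation}
|A|\le S+\sqrt{ML/\kappa}+\sqrt\kappa ,
\label{S}
\end{equation}
where $S=\sum_j\E[|z_j(T_j)|\one_{T_j\le n}]$. Next define
\[
p_j(t)=\one_{T_j\le t}\,\frac{|z_j(t)|^2}{w_j(t)+\mu},\qquad Y_t=\prod_j(1-p_j(t)).
\]
Each $p_j$ lies in $[0,1]$. It is a submartingale, because $|z|^2/(w+\mu)$ is jointly convex and nonincreasing in $w$. Informally, $Y_t$ measures how far the receiver is still uncommitted.

Call round $t$ \emph{fresh} if its chosen slot $j$ is unmarked at time $t-1$. In a fresh round set
\[
\lambda_t=\E_{t-1}\,p_j(t),\qquad v_t=\E_{t-1}\big[w_j(t)\one_{T_j=t}\big],
\]
and set both to $0$ in other rounds. At time $T_j$ we have $|z_j|^2\le(1+\eta)p_jw_j$. Conditional Cauchy--Schwarz and~\eqref{stop} give
\begin{equation}
S\le\sqrt{1+\eta}\ \E\sum_t\sqrt{\lambda_tv_t},\qquad \E\sum_tv_t\le M .
\label{lv}
\end{equation}
We split the first sum with the weights $1-Y_{t-1}$ and $Y_{t-1}$.

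\emph{Step 2: little is gained after a commitment.} Let $Z_t=\sum_jp_j(t)-1+Y_t$, so that $Z_0=0$. A round on slot $j$ changes $Z$ by
\[
\big(p_j(t)-p_j(t-1)\big)\Big(1-\prod_{i\ne j}(1-p_i(t-1))\Big).
\]
The conditional mean of this change is always nonnegative, and it equals $(1-Y_{t-1})\lambda_t$ in a fresh round. Since $Y_n\le1-p_{\hat k}(n)$, we have $Z_n\le\sum_{j\ne\hat k}w_j(n)/\mu$. Hence
\[
\E\sum_t(1-Y_{t-1})\lambda_t\le L/\mu\le\eta^2 .
\]
By Cauchy--Schwarz and~\eqref{lv},
\begin{equation}
\E\sum_t(1-Y_{t-1})\sqrt{\lambda_tv_t}\le\eta\sqrt M .
\label{after}
\end{equation}

\emph{Step 3: the gain before a commitment.} Let $m_t$ be the sum of $w_j(t)$ over the unmarked slots. Put
\[
u_t=\sqrt{(m_t+h)/2},\qquad U_t=Y_tu_t .
\]
In a round that is not fresh, $m$ is unchanged, so $\E_{t-1}U_t\le U_{t-1}$.

In a fresh round, $\E_{t-1}m_t\le m_{t-1}-v_t$, and concavity gives $\E_{t-1}u_t\le u_{t-1}-v_t/(4u_{t-1})$. Only one term of $m$ changes, and that term was below $\kappa=\eta h$. So $u_t\ge\sqrt{1-\eta}\,u_{t-1}$ for every outcome. As $U_t=Y_{t-1}(1-p_j(t))u_t$,
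\begin{align*}
U_{t-1}-\E_{t-1}U_t&\ge Y_{t-1}\Big[\frac{v_t}{4u_{t-1}}+\sqrt{1-\eta}\,u_{t-1}\lambda_t\Big]\\
&\ge(1-\eta)^{1/4}\,Y_{t-1}\sqrt{\lambda_tv_t}.
\end{align*}
Summing over $t$ and using $U_n\ge0$,
\begin{equation}
\E\sum_tY_{t-1}\sqrt{\lambda_tv_t}\le(1-\eta)^{-1/4}\sqrt{(1+\eta)M/2}.
\label{before}
\end{equation}

Combining \eqref{S}--\eqref{before} gives
\[
\frac{|A|}{\sqrt M}\le\frac{1+\eta}{\sqrt2\,(1-\eta)^{1/4}}+\eta\sqrt{1+\eta}+\eta^{3/2}+\eta .
\]
For $\eta\le1/10$ this is at most $1/\sqrt2+4\eta$. Now apply~\eqref{AL}.
\end{IEEEproof}

The Helstrom error probability has $2$ in place of the $\sqrt2$ in Theorem~\ref{t3}. So at every fixed $N$, no control law makes the general CPN receiver of~\cite{GHT} quantum-optimal for large $M$, and its PSA does not improve the limiting constant. The proof used no optics, so the bound on $\gamma$ also holds for the anomalous-state problem of~\cite{Sko} with any overlap $s\in(0,1)$.

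By Theorems~\ref{t2} and~\ref{t3}, for every $N>0$ and all sufficiently large $M$, the interferometric CPN receiver has a smaller error probability than every slot-local receiver, including those of~\cite{GHT,DL,Luk,Bia}.

\subsection{Passive-storage receivers}

Step~2 fails for the interferometric receiver, in which one click cancels the old guess as it creates a new one. A different obstruction remains: the stored light is still coherent, and no hypothesis is more than $N$ photons away from the vacuum hypothesis. Define
\[
g_+(N)=\tfrac12\Big(\sqrt{1+e^{-N}}+\sqrt{1-e^{-N}}\Big)<1 .
\]

\begin{theorem}\label{t4}
For every $N_0$ there is a constant $C$ such that, for $0<N\le N_0$ and $M\ge2$, every passive-storage receiver with $b$-mode detectors has
\[
\gamma\le g_+(N)+C\big(\varepsilon^{1/12}+\sqrt{b/M}\big).
\]
\end{theorem}

\begin{IEEEproof}
Write $g=g_+(N)$. This time put $\eta=\varepsilon^{1/3}$, $\kappa=\eta M$ and $\mu=\eta^2M$. By enlarging $C$ we may assume $4\sqrt\eta\le s$, and then $\kappa>\mu>1$. Refine every detector measurement to rank one, letting the controller ignore the extra information. This leaves $P_e$ unchanged.

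\emph{Step 1: coherence of the stored light.} Given the record, each input $\psi_j$, $0\le j\le M$, leaves the stored modes in a coherent state. The amplitude vectors for $\psi_j$ and $\psi_0$ differ by $\sqrt N\,R_t\mathbf e_j$, where the contraction $R_t$ is determined by the first $t-1$ outcomes. Let
\[
K_j=N\|R_t\mathbf e_j\|^2,\quad \nu_j=\frac{e^{K_j}-1}{e^N-1}\in[0,1],\quad V_t=\sum_j\nu_j .
\]
Then $V_t$ is known at time $t-1$, it is nonincreasing, and $V_0=M$. Detaching $b$ modes deletes $b$ rows of a contraction, which lowers $\sum_jK_j$ by at most $bN$. Since $Ne^N/(e^N-1)\le N+1$,
\begin{equation}
V_{t-1}-V_t\le b(N+1).
\label{step}
\end{equation}

The two stored coherent states have squared overlap $e^{-K_j}$. As the measurements have rank one,
\[
|\langle\psi_0|\Lambda_r|\psi_j\rangle|^2=e^{-K_j}\,Q(r)\,\langle\psi_j|\Lambda_r|\psi_j\rangle .
\]
Substituting $\psi_j=s\psi_0+c\phi_j$ turns this into
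\begin{equation}
w_j=|z_j|^2+\nu_j|1+\omega z_j|^2 .
\label{coh}
\end{equation}
Using $1+\omega^2=s^{-2}$, we deduce
\begin{equation}
\sqrt{w_j}\le1+\frac{|z_j|}s,\qquad |w_j-\nu_j|\le2\omega|z_j|+\frac{|z_j|^2}{s^2}.
\label{cons}
\end{equation}

\emph{Step 2: the state at a good time.} Let
\[
\pi_j(t)=\E_t\one_{\hat k=j},\qquad \ell_j(t)=\E_t\big[w_j(n)\one_{\hat k\ne j}\big].
\]
Cauchy--Schwarz on the events $\hat k=j$ and $\hat k\ne j$ gives, at time $t$,
\begin{equation}
\big|\E_t[z_j(n)\one_{\hat k=j}]\big|\le\sqrt{\pi_jw_j},\quad
|z_j|\le\sqrt{\pi_jw_j}+\sqrt{\ell_j}.
\label{cs}
\end{equation}
Call $t$ \emph{good} if $\sum_j\ell_j(t)\le\mu$. This sum is a nonnegative martingale of mean at most $L$. So all times are good, except with probability at most $L/\mu\le\eta$.

Call slot $j$ \emph{heavy} at time $t$ if $w_j(t)\ge\kappa$. At a good time, \eqref{cons} and~\eqref{cs} show that a heavy slot has
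\begin{equation}
\sqrt{\pi_j}\ge s-\frac{1+\sqrt\mu}{\sqrt\kappa}\ge s-2\sqrt\eta\ge\frac s2 .
\label{heavy}
\end{equation}
So at most $4/s^2$ slots are heavy. Over the other slots, \eqref{cs} gives $\sum|z_j|^2\le2\kappa+2\mu\le4\kappa$. Let $m_t$ be the sum of $w_j(t)$ over those other slots. By~\eqref{cons}, at a good time
\begin{equation}
|m_t-V_t|\le h_0:=4\omega\sqrt{M\kappa}+\frac{4\kappa+4}{s^2}.
\label{close}
\end{equation}
Put $h=h_0+b(N+1)$. Then $h=O(\sqrt\eta M+b)$, with a constant depending only on $N_0$.

\emph{Step 3: a potential.} Let $\tau$ be the first time that is not good, or has a heavy slot, or equals $n$. Define
\[
X_t=\sum_jw_j(t),\quad u_t=\sqrt{V_t+h},\quad U_t=u_t+X_t/u_t .
\]
For $1\le t\le\tau$, \eqref{step} and~\eqref{close} give $X_{t-1}=m_{t-1}\le u_t^2$. Since $u_t\le u_{t-1}$ is known at time $t-1$, and $X$ is a supermartingale,
\[
\E_{t-1}U_t-U_{t-1}\le(u_{t-1}-u_t)\Big(\frac{X_{t-1}}{u_tu_{t-1}}-1\Big)\le0 .
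\]
Therefore $\E U_\tau\le U_0\le2\sqrt{M+h}$.

\emph{Step 4: the gain at time $\tau$.} We have $|A|\le\E\Gamma$, where $\Gamma=|\E_\tau z_{\hat k}(n)|$. Since $\E|z_{\hat k}(n)|^2\le M$, the event that $\tau$ is not good contributes at most $\sqrt{\eta M}$ to $\E\Gamma$. If $\tau$ is good and has no heavy slot, then $\tau=n$ and $\Gamma\le\sqrt{\eta M}$.

In the remaining case, let $W$ and $q$ be the sums of $w_j(\tau)$ and $\pi_j(\tau)$ over the heavy slots. Write $u=u_\tau$ and $m=m_\tau$. By~\eqref{close}, $u^2-2h\le m\le u^2$. Then~\eqref{cs}, Cauchy--Schwarz and the arithmetic--geometric mean inequality give
\[
\Gamma\le\sqrt{qW}+\sqrt{(1-q)m}\le\frac{gW}{2u}+u\,\chi(q),
\]
where $\chi(q)=q/(2g)+\sqrt{1-q}$.

The definition of $g$ gives $\chi(s^2)=g$. Also $\chi$ decreases on $[s^2,1]$, because $\sqrt{1-q}\le c\le g$ there. By~\eqref{heavy}, $q\ge s^2-4\sqrt\eta$, and for $q<s^2$ we have $\chi(q)\le\chi(s^2)+\sqrt{s^2-q}$. So $\chi(q)\le g+2\eta^{1/4}$ in all cases. On the other hand, $m\ge u^2-2h$ and $u\ge\sqrt h$ give
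\[
\frac g2\,U_\tau\ge gu+\frac{gW}{2u}-\sqrt h .
\]
Hence $\Gamma\le\frac g2U_\tau+\sqrt h+2\eta^{1/4}\sqrt{M+h}$. Adding the three cases, and using $U_\tau\ge0$,
\[
|A|\le(g+2\eta^{1/4})\sqrt{M+h}+\sqrt h+2\sqrt{\eta M}.
\]
Divide by $\sqrt M$ and apply~\eqref{AL}.
\end{IEEEproof}

\subsection{Achievable fractions of the gap}

\begin{table}[t]
\caption{Bounds on the best $\gamma$ as $M\to\infty$, with $b=o(M)$}
\label{tab2}
\centering
\begin{tabular}{c|ccc}
 & Slot-local & \multicolumn{2}{c}{Passive storage}\\
$N$ & (exact) & at least & at most\\ \hline
0.1 & $1/\sqrt2$ & 0.809 & 0.845\\
0.5 & $1/\sqrt2$ & 0.914 & 0.948\\
1 & $1/\sqrt2$ & 0.952 & 0.983\\
2 & $1/\sqrt2$ & 0.890 & 0.998
\end{tabular}
\end{table}

Table~\ref{tab2} collects the results. Theorem~\ref{t4} has two further consequences. First, at fixed $N$, a passive-storage receiver with $\gamma\to1$ needs detectors that act jointly on a number of modes proportional to $M$. Second, the theorem is sharp in the photon-starved limit. If $N\to0$, $MN\to\infty$ and $b=o(M)$, then $\varepsilon\to0$ and $g_+\to1/\sqrt2$, while the Helstrom measurement still has $\gamma\to1$. In that limit the single-detector receiver of Theorem~\ref{t1} attains the optimal constant $1/\sqrt2$ of both classes.

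Two questions are not settled here. We have not found the exact passive-storage constant at fixed $N$, and the bounds $g_-$ and $g_+$ move apart for large $N$. The remainders in Theorems~\ref{t3} and~\ref{t4} also decay slowly. So although~\eqref{closed} is exact at every $M$, the separations are proved only for sufficiently large $M$, and a converse that is effective at the alphabet sizes of Table~\ref{tab1} remains to be found.

\end{document}
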